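# The Locality Radius of a Kernel: Supports of Embedded Distributions and the Beurling–Malliavin Alternative in Several Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth, characteristic, translation-invariant kernels embed compactly supported Schwartz distributions injectively into a reproducing kernel Hilbert space. Their maximum mean discrepancy (MMD) may nevertheless lose track of supports: a distribution inside a ball can be an MMD-limit of signed measures carried outside it. We call the supremum of the radii at which this happens for every distribution the *locality radius* of the kernel. On the line, if the logarithm of the spectral density is Lipschitz, the Beurling–Malliavin multiplier theorem shows that this radius is either zero or infinite.

We decide whether this alternative holds in dimension $d\ge2$. First, we show that it does not. Every positive number is the locality radius of a kernel with a log-Lipschitz spectral density, and the logarithm can have scale-invariant Hölder regularity of every order below two. Second, we show that any regularity above two restores the alternative, without an integrability hypothesis on the logarithm. This follows from a new inequality for increasing families of convex bodies, which we prove with Morse theory.

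**Keywords:** kernel mean embedding, Schwartz distributions, universal kernel, no-empty-ball property, Beurling–Malliavin theorem, convex bodies

## 1. Introduction

A kernel mean embedding sends a measure to a function in the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$ of a kernel $k$. The resulting distance is the maximum mean discrepancy (MMD). Simon-Gabriel and Schölkopf (2018) extended these embeddings to Schwartz distributions and asked what convergence in MMD says about the distributions themselves. For universal kernels they obtained weak-$*$ convergence, provided that the converging family is bounded.

Probability measures are always bounded. The signed measures produced by kernel interpolation, quadrature or kriging need not be, and their MMD-limits can have entirely different supports. With a Gaussian kernel, for example, $\delta_0$ is a limit of signed measures whose supports escape to infinity. With a Matérn kernel, no mass can appear in any hole, however small.

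The *locality radius* $\operatorname{rad}(k)$ is the critical radius of a ball for the following equivalent properties.

- Every embedded distribution is an MMD-limit of measures carried outside the ball.
- No nonzero function of $\mathcal H_k$ vanishes outside the ball.
- A Gaussian field with covariance $k$ is determined by its values outside the ball.

Suppose that $k$ has spectral density $e^{-2\omega}$, with $\omega\ge0$ Lipschitz. On the line, $\operatorname{rad}(k)<\infty$ forces $\int\omega(t)(1+t^2)^{-1}dt<\infty$. The multiplier theorem of Beurling and Malliavin (1962) then produces functions with arbitrarily small support. Hence

$$\operatorname{rad}(k)<\infty\quad\Longrightarrow\quad\operatorname{rad}(k)=0. \tag{Alternative}$$

Our first contribution is to show that this implication is false in every dimension $d\ge2$ (Theorem 6). There are smooth kernels with positive log-Lipschitz spectral density for which every hole of radius less than one can be filled from outside, and no hole of radius greater than one can. Consequently, no condition on a Lipschitz weight can be both necessary for the existence of a multiplier and sufficient for multipliers of arbitrarily small type, as the logarithmic integral is on the line.

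Our second contribution locates the transition. The alternative holds in every dimension as soon as $\omega$ has more than two derivatives, in a scale-invariant sense (Theorem 9). The examples of Theorem 6 have every order of regularity below two.

| Lipschitz weights $\omega$ | Possible values of $\operatorname{rad}(k)$ | Proof |
|---|---|---|
| $d=1$ | $0,\ \infty$ | Beurling and Malliavin (1962) |
| radial, any $d$ | $0,\ \infty$ | Vasilyev (2023) |
| regularity $\nu<2$, $d\ge2$ | all of $[0,\infty]$ | Theorem 6 |
| regularity $\nu>2$, $d\ge2$ | $0,\ \infty$ | Theorem 9 |

*Table 1: Values of the locality radius.*

Section 2 links the locality radius to universal, characteristic and strictly positive definite (s.p.d.) kernels. Section 3 translates the problem into one about plurisubharmonic functions. Sections 4 and 5 prove the two theorems, and Section 6 discusses related work. Appendix B states the classical results that we quote.

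### 1.1. Definitions and Notations

A *weight* is a Lipschitz function $\omega:\mathbb R^d\to[0,\infty)$. If $e^{-2\omega}$ is integrable, we call

$$k(a,a')=\int e^{i(a-a')\cdot x}\,e^{-2\omega(x)}\,dx$$

a *moderate kernel*. Its RKHS consists of the continuous $f\in L^2$ with $\int|\hat f|^2e^{2\omega}<\infty$. A weight has *regularity* $\nu$ if the functions $\omega(T\,\cdot)/T$, $T\ge1$, are bounded in the Hölder space $\mathscr C^\nu(\{1/2\le|x|\le2\})$.

We write $\mathscr E^m(U)$ for the dual of $\mathscr C^m(U)$, that is, the distributions of order at most $m$ with compact support in $U$. The notation $k\in\mathscr C^{(m,m)}$ means that $k$ is continuously differentiable up to order $m$ in each argument. A kernel is *universal* over a space of functions if its RKHS is dense in that space. It is *characteristic* to a space of distributions if it embeds that space injectively.

Points of $\mathbb C^d$ are written $z=x+iy$, and $z\cdot z=\sum z_j^2$. We abbreviate plurisubharmonic to *psh*. The closed unit ball of $\mathbb R^d$ is $B$. A compact convex set $K$ has support function $h_K$ and surface area measure $S_K$. The letters $c,C$ denote positive constants that may change from line to line.

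## 2. Local Kernels

**Definition 1 (Locality Radius)** *For an open set $U$, let $\mathcal H_k(U)$ be the closed subspace of functions of $\mathcal H_k$ that vanish outside $U$, and let $k_U$ be its reproducing kernel. We set*

$$\operatorname{rad}(k):=\inf\big\{R>0:\ \mathcal H_k(\{|a|<R\})\ne\{0\}\big\}\in[0,\infty].$$

The kernel $k_U$ is the covariance of the Gaussian field conditioned on its values outside $U$. The duality between universal and characteristic kernels gives several descriptions of the case $\operatorname{rad}(k)=0$.

**Proposition 2** *For a moderate kernel $k\in\mathscr C^{(m,m)}$, the following are equivalent.*

*(i) $\operatorname{rad}(k)=0$.*

*(ii) For every open $U$, $k_U$ is universal over $\mathscr C^m(U)$.*

*(iii) For every open $U$, $k_U$ is characteristic to $\mathscr E^m(U)$.*

*(iv) For every open $U$, $k_U$ is s.p.d. on $U$.*

*(v) For every closed $F$, the distributions supported in $F$ form an MMD-closed subset of $\mathscr E^m(\mathbb R^d)$.*

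*If instead $0<R<\operatorname{rad}(k)$, the embeddings of finitely supported measures on $\{|a|\ge R\}$ are dense in $\mathcal H_k$.*

**Proof** The orthogonal complement of $\{k(\cdot,a):a\notin U\}$ is $\mathcal H_k(U)$. This proves the last statement, and hence (v)⇒(i). The equivalence of (ii) and (iii) follows from Corollary 4 and Theorem 6 of Simon-Gabriel and Schölkopf (2018). The implications (iii)⇒(iv)⇒(i) are immediate.

Assume (i). By translation, for any point $a$ there is $f\in\mathcal H_k$ with $f(a)\ne0$ and with support arbitrarily close to $a$. Since $\omega$ is Lipschitz, all modulations $fe^{ix\cdot(\cdot)}$ belong to $\mathcal H_k$. If $D$ annihilates them, then $fD$ has zero Fourier transform, so $D$ vanishes near $a$. Taking $a\in U$ proves (iii), and taking $a\notin F$ proves (v). ■

## 3. From Kernels to Plurisubharmonic Functions

This section collects three known tools. The first two are proved in Appendix A in the form that we need.

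**Lemma 3** *Let $\omega$ be a weight.*

*(a) Suppose that $f\ne0$ is supported in $RB$ and that $\int|\hat f|^2e^{2\omega}<\infty$. Then there is a psh function $u$, finite and continuous near $0$, with $u\le(d/2+1)R|y|$ on $\mathbb C^d$ and $u\le-\omega$ on $\mathbb R^d$.*

*(b) Suppose that a locally bounded psh function satisfies $u\le\tau|y|$ on $\mathbb C^d$ and $u\le C-\omega$ on $\mathbb R^d$. Then for every $R>\tau$ there is a smooth $f\ne0$, supported in $RB$, such that $|\hat f|e^{\omega}$ decreases faster than any power.*

We think of the slope $\tau$ as a budget from which the decay $-\omega$ must be paid. Following Cohen (2025), we extend a function $\varphi$ from $\mathbb R^d$ to $\mathbb C^d$ by

$$P\varphi(x+iy):=\frac1\pi\int_{\mathbb R}\frac{\varphi(x+ty)}{1+t^2}\,dt .$$

On each half-plane $\{x+\zeta y:\operatorname{Im}\zeta>0\}$, this is the harmonic extension of $\varphi$.

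**Lemma 4** *Let $\varphi\in\mathscr C^2$ be supported in $RB$, with $\|\nabla^2\varphi\|\le\kappa/R$. Then, with an absolute constant $C$, the function $C\kappa|y|-P\varphi$ is psh, and*

$$|P\varphi(z)|\le C\kappa\,|y|\,R^2/|z|^2\qquad(|z|\ge2R).$$

We fix a smooth $\beta\ge0$, supported in $\{1/2\le|x|\le8\}$, with $\beta\ge2$ on $\{1\le|x|\le6\}$. After multiplying it by a large constant, we have $P\beta\ge|y|$ for $|z|\le1$. The dilates $\beta_s:=s\beta(\cdot/s)$ then satisfy

$$C|y|-P\beta_s\ \text{is psh},\qquad P\beta_s\ge|y|\ \ (|z|\le s),\qquad P\beta_s\le \frac{C|y|s^2}{|z|^2}\ \ (|z|\ge16s). \tag{1}$$

**Lemma 5 (Gluing)** *Let $v_1,v_2,\dots$ be psh on $\mathbb C^d$, and let $0=t_0<s_1<t_1<s_2<\cdots$ tend to infinity. Suppose that $v_{n+1}\le v_n$ on $\{|z|=s_n\}$ and $v_n\le v_{n+1}$ on $\{|z|=t_n\}$. Then the function equal to $v_n$ on $\{t_{n-1}\le|z|\le s_n\}$ and to $\max(v_n,v_{n+1})$ on $\{s_n<|z|<t_n\}$ is psh.*

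**Proof** Apply (B1) near each sphere. ■

## 4. Kernels with a Finite Positive Locality Radius

**Theorem 6** *Let $d\ge2$ and $0<R<\infty$. There is a real, infinitely differentiable, moderate kernel on $\mathbb R^d$ with $\operatorname{rad}(k)=R$. Its weight is smooth and has regularity $\nu$ for every $\nu<2$.*

These kernels have spectral measures of full support. By Theorem 17 of Simon-Gabriel and Schölkopf (2018), they are characteristic to the integrable distributions of every finite order.

The weight is a sum of blocks placed at widely separated frequencies. A block uses up an amount of order $w$ from any small slope, but only $w/J$ from a large one. The ratio $J$ can be arbitrarily large, while the thresholds for "small" and "large" stay fixed.

### 4.1. The Building Block

Let $d=2$. Fix a smooth $\chi$ with values in $[0,1]$, compactly supported in $(1,6)$ and equal to $1$ on $[2,5]$. We choose integers $J\ge2$, $Q\ge4$ and an even $M\ge2$, in this order, and put

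$$q_j=Q^{j+1},\qquad w=\frac J{M^2},\qquad S_j(s,p)=\cos(q_j^2s+q_jp),\qquad S=\frac1J\sum_{j=1}^JS_j .$$

The block is the smooth even function

$$\Omega(r\cos\phi,\,r\sin\phi):=w\,\chi(r)\,S(-1/r,\,M\phi)^2\qquad(r>0). \tag{2}$$

Along a ray the waves $S_j$ are nearly orthogonal, so $\Omega$ has mean of order $w/J$. By leaving the ray in a complex direction, one can avoid the negative values of a wave. The relation between the frequencies $q_j^2$ and $q_j$ makes the price of doing so the same for all $j$. With a small slope, this pays off for all $J$ waves at once.

We use complex polar coordinates. Where $z\cdot z\ne0$, write $z=r(\cos\phi,\sin\phi)$ with $r,\phi\in\mathbb C$. These are local holomorphic coordinates, determined up to the group generated by $(r,\phi)\mapsto(-r,\phi+\pi)$. Put

$$g=-1/r,\qquad\alpha=\operatorname{Im}g=\frac{\operatorname{Im}r}{|r|^2},\qquad b=\operatorname{Im}\phi,\qquad\Delta=|y|-|\operatorname{Im}r| .$$

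Since $r^2=z\cdot z$, the function $\Delta$ extends continuously to $\mathbb C^2$. From $|z|^2=|r|^2\cosh2b$ we get $|y|^2=(\operatorname{Im}r)^2+|r|^2\sinh^2b$. For $y\ne0$ it follows that

$$0\le\Delta\le\frac{\sinh^2b}{2|\alpha|},\qquad \Delta\ge\begin{cases}b^2/(3|\alpha|)&\text{if }|y|\le2|\operatorname{Im}r|,\\ |y|/2\ \ge\ |r||b|/2&\text{otherwise.}\end{cases} \tag{3}$$

### 4.2. Small Slopes

**Proposition 7** *There are absolute constants $\epsilon_0,c_0>0$ with the following property. For every $J$, all sufficiently large $Q$ and every $M$, there is $t_*>0$ such that, whenever $0\le\epsilon\le\epsilon_0$ and $u$ is psh with*

$$u\le\epsilon|y|\quad(|z|\le20),\qquad u\le-\Omega\quad\text{on }\mathbb R^2,$$

*we have $u\le(\epsilon-c_0w)|y|$ for $|z|\le t_*$.*

**Proof** Put $\gamma=1/(2\pi e^2)$. Choose an absolute $\rho\ge1$ such that

$$\frac1{2\pi}\int_0^{2\pi}e^{-|\lambda+\rho\sin\vartheta|}\,d\vartheta\le\gamma\qquad(0\le\lambda\le2), \tag{4}$$

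and let $\epsilon_0=\gamma^2/(2\rho^2)$. Choose $t_*\le1$ so that $\Omega$ varies by at most $w\gamma^2/8$ over distances up to $t_*$. Replace $u$ by $u(a+\cdot)$, where $a$ is real and $|a|\le t_*$. It then suffices to prove $u(iy)\le(\epsilon-c_0w)|y|$ for $|y|\le1$.

*The deficit.* Write $g=s+i\alpha$ and $\psi=M\phi=p+i\eta$. We work in the region $-1/2\le s\le-1/5$, $0<\alpha\le1$, $|\eta|\le1$, where $|z|\le10$. Define

$$D(g,\psi):=\frac\epsilon J\,\frac{\eta^2}\alpha-\frac{u(z)-\epsilon\operatorname{Im}r}{w}.$$

By (3) and $\sinh^2b\le2b^2$ for $|b|\le1$, we have $D\ge0$. We use two ways of estimating $D$ from below.

First, $D$ is superharmonic along each half-plane $\zeta\mapsto(s+\zeta\alpha,\,p+\zeta\eta)$, because its first term is linear in $\operatorname{Im}\zeta$ there. Its lower limits at real $\zeta$ are at least

$$S^2-\gamma^2/8\ \ge\ 2\gamma S-9\gamma^2/8 .$$

Second, the sub-mean inequality in $\psi$ gives, when $\alpha=q_j^{-2}$,

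$$D(g,\psi)\ge\frac1{2\pi}\int_0^{2\pi}D\big(g,\psi+\rho e^{i\vartheta}/q_j\big)\,d\vartheta-\frac{\epsilon\rho^2}{2J}. \tag{5}$$

*The induction.* Below, $o(1)$ refers to $Q\to\infty$ with $J$ fixed, uniformly in all other quantities. In this proof only, put $S_0=0$. We claim that for $j=J,J-1,\dots,0$,

$$D\ge\frac{2\gamma}J\Big[\sum_{i<j}S_i(s,p)+e^{-|1+q_j\eta|}S_j(s,p)+\gamma(J-j)\Big]-\frac{9\gamma^2}8-(J-j)\frac{\epsilon\rho^2}{2J}-o(1). \tag{6}$$

Here $\alpha=q_j^{-2}$, $|\eta|\le(\rho+1)/q_j$, $p$ is arbitrary, and $s$ is at distance at least $(J-j+1)/Q$ from the endpoints of its interval.

Start at such a point, and consider the half-disc

$$|\zeta-ih|<\sqrt Q,\qquad\operatorname{Im}\zeta>h,$$

in its half-plane, where $h=0$ if $j=J$ and $h=Q^{-2}$ otherwise. For large $Q$ it stays in our region. We bound $D$ at $\zeta=i$ by the minimum principle, using $D\ge0$ on the semicircle. Harmonic measure on the diameter converges in total variation to the Cauchy law $dt/(\pi(1+t^2))$.

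On the diameter, the real parts of the coordinates are $(s+t\alpha,\,p+t\eta)$, with $|t|\le\sqrt Q$. The waves behave as follows.

- For $i<j$, the wave $S_i$ changes by $o(1)$.
- The phase of $S_j$ moves at speed $1+q_j\eta$. Its average is therefore $e^{-|1+q_j\eta|}S_j(s,p)+o(1)$.
- If $j<J$, the phase of $S_{j+1}$ moves at speed at least $Q^2-(\rho+1)Q$. The average of its positive part is $1/\pi+o(1)$.

For $j=J$, the first two facts and the boundary bound prove (6).

Now assume (6) at some level $j\ge1$, and let $|\eta|\le1/q_j$. If $S_j\ge0$, the middle term in the bracket is at least $e^{-2}S_j$. If $S_j<0$, we apply (5) and use (6) on the circle. The earlier waves change by $o(1)$ there, and by (4) the middle term has mean at least $-\gamma$. In both cases, at an additional cost of $\epsilon\rho^2/(2J)$, we can replace the middle term by

$$e^{-2}(S_j)_+-\gamma .$$

The diameter used at level $j-1$ has $\alpha=q_j^{-2}$ and $|\eta|\le(\rho+1)/(Qq_j)\le1/q_j$, so this improved bound applies on it. The new term has average $e^{-2}/\pi-\gamma+o(1)=\gamma+o(1)$. This proves (6) at level $j-1$.

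*Conclusion.* At level $0$, for large $Q$, we obtain $D\ge\gamma^2/2$ when $\eta=0$, $\alpha=Q^{-2}$ and $-0.45\le s\le-0.25$. Fix a real $p$, and let $\theta$ be the corresponding unit vector. The minimum principle in the rectangle $[-0.45,-0.25]\times[Q^{-2},1]$ gives $D\ge c$ on a fixed disc of the $g$-plane, with $c$ absolute.

For $\eta=0$ we have $D=(\epsilon\operatorname{Im}r-u(r\theta))/w$. This expression is nonnegative and superharmonic on the whole half-disc $\{|r|<10,\ \operatorname{Im}r>0\}$. Comparison with the harmonic measure of the image of the fixed disc shows that it is at least $c_0\sigma$ at $r=i\sigma$, for $0<\sigma\le1$. Since $\theta$ is arbitrary, the proposition follows. ■

### 4.3. Large Slopes

**Proposition 8** *There are absolute constants $\tau_0,C_0$ such that, for all $J,Q$ and all sufficiently large $M$, there is a psh function $v$ on $\mathbb C^2$ with*

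$$\tau_0|y|-wP\beta\le v\le\tau_0|y|,\qquad v\le-\Omega\ \text{ on }\mathbb R^2,$$

*and $v\ge(\tau_0-C_0w/J)|y|$ in a neighborhood of the origin.*

**Proof** *A majorant.* Fix an even Schwartz function $A\ge0$ on $\mathbb R$, with $A\ge1$ on $[-1,1]$ and with Fourier transform supported in $[-1,1]$. Put

$$W_1(s,\phi)=A(s)\Big(\frac2J+\frac1{J^2}\sum_{i\ne j}(S_iS_j)(s,M\phi)\Big),\qquad W(s,\phi)=W_1(s,\phi)+W_1(-s,\phi).$$

Then $W\ge W_1\ge A\,(S^2+1/J)\ge0$. The terms with $i\ne j$ have no $s$-frequency near zero, so

$$\int_{\mathbb R}W(s,\phi)\,ds=\frac4J\int A\qquad\text{for every }\phi. \tag{7}$$

Expanding the products gives $W=\int\cos(Ns+m\phi)\,d\mu(N,m)$ for a finite real measure $\mu$, invariant under $N\mapsto-N$. The term $2/J$ contributes only to $m=0$. The pairs whose larger index is $j$ contribute total variation at most $C/J$, located where

$$|N|\ge q_j^2/2,\qquad|m|\le2Mq_j .$$

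The functions $|\operatorname{Im}\zeta|\pm e^{-|\operatorname{Im}\zeta|}\cos(\operatorname{Re}\zeta)$ are subharmonic: they are harmonic off the real axis, and their normal derivatives have nonnegative jumps across it. Let $PW\ge0$ denote the extension of $W$ in the variables $(g,\phi)\in\mathbb C^2$. It follows that $\int|N\alpha+mb|\,d|\mu|-PW$ is psh. By the symmetry of $\mu$,

$$\int|N\alpha+mb|\,d|\mu|=\Lambda|\alpha|+X,\qquad\Lambda:=\int|N|\,d|\mu|,\qquad X:=\int\big(|mb|-|N\alpha|\big)_+\,d|\mu| .$$

The number $\Lambda$ does not depend on $M$.

Only the indices with $q_j|\alpha|\le4M|b|$ contribute to $X$. Since $w/J=M^{-2}$ and the $q_j$ grow geometrically, for $M\ge q_J$ we get

$$wX\le\frac{C|b|}M\sum_{j:\ q_j|\alpha|\le4M|b|}q_j\le C\min\Big(\frac{b^2}{|\alpha|},\,|b|\Big).$$

The constant is independent of $J$, which is the essential point. By (3), there is an absolute $\tau_0\ge1$ such that

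$$wX\le\tau_0\Delta/2\qquad\text{whenever }\ |y|\le2|\operatorname{Im}r|\ \text{ or }\ |r|\ge1/8. \tag{8}$$

*Two candidates.* Set

$$u_1=\tau_0|y|-wP\beta,\qquad u_2=\tau_0|\operatorname{Im}r|+wX-wPW,\qquad\mathcal O=\{\tau_0\Delta<2wP\beta\}.$$

We take $M$ large, so that $w$ is small. Then $u_1$ is psh by (1).

The function $u_2$ is single-valued on $\{z\cdot z\ne0\}$, because $W$ is even in $s$ and $\pi$-periodic in $\phi$. It is the sum of a psh function and

$$\tau_0|\operatorname{Im}r|-w\Lambda|\alpha|=\big(\tau_0-w\Lambda/|r|^2\big)|\operatorname{Im}r| .$$

This last function of $r$ is harmonic off the real axis. For small $w$, it is nonnegative near the real points with $|r|\ge1/8$ and vanishes at them. Hence $u_2$ is psh near every point where $\operatorname{Im}r\ne0$ or $|r|\ge1/8$.

We check that this covers $\mathcal O$. Real points of $\mathcal O$ have $|r|\ge1/2$. Suppose next that $z\in\mathcal O$ and $|y|>2|\operatorname{Im}r|$. Then

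$$\tau_0|y|\le4wP\beta(z)\le Cw .$$

For $|x|\le1/4$ we have $P\beta\le C|y|$, which contradicts the first inequality when $w$ is small. Thus $|x|>1/4$, and $|r|^2\ge|x|^2-|y|^2\ge1/64$. All remaining points of $\mathcal O$ have $0<|y|\le2|\operatorname{Im}r|$.

Therefore $u_2$ is psh on $\mathcal O$, and (8) holds there. In particular,

$$u_2\le\tau_0|y|-\tau_0\Delta/2\qquad\text{on }\mathcal O .$$

The right-hand side is continuous and equals $u_1$ on $\partial\mathcal O$. By (B1), the function $v_0$ equal to $\max(u_1,u_2)$ on $\mathcal O$ and to $u_1$ elsewhere is psh. It satisfies $u_1\le v_0\le\tau_0|y|$.

*The remaining bounds.* On the real annulus $1\le|x|\le6$, both $u_1=-w\beta$ and $u_2=-wW$ are at most $-\Omega-w/J$. A point $iy\ne0$ lies in $\mathcal O$ and has coordinates $g=i/|y|$, $b=0$. There $X=0$, and (7) gives $PW\le C_0|y|/J$. Thus

$$v_0(iy)\ge(\tau_0-C_0w/J)|y| .$$

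Finally, let $v(z)=\sup v_0(z-a)$, where $a$ ranges over a small closed real ball around $0$. This function is psh. It inherits the two global bounds, and it satisfies the lower bound whenever $x$ lies in that ball. The margin $w/J$ ensures that $v\le-\Omega$ on $\mathbb R^2$ if the ball is small enough. ■

### 4.4. Proof of Theorem 6

**Proof** For fixed $J$ and $Q$, the block is bounded in $\mathscr C^2$ as $M\to\infty$, and it tends to zero uniformly. For each $J=2,4,8,\dots$, we can therefore choose $Q$ and $M$ so that both propositions apply, $w\le1$, and $\|\Omega\|_{\mathscr C^{2-1/J}}\le1$. List each of these blocks $\lceil1/w\rceil$ times. The resulting sequence $(\Omega_n)$ satisfies

$$\sum_nw_n=\infty,\qquad\sum_ne_n<\infty,\qquad\text{where }e_n:=C_0w_n/J_n. \tag{9}$$

For rapidly increasing $T_n$, to be chosen below, put

$$\omega_*(x)=\sum_nT_n\,\Omega_n(x/T_n).$$

The summands have disjoint supports. Thus $\omega_*$ is a smooth even weight of every regularity $\nu<2$.

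*A large slope suffices.* Let $v_n$ come from Proposition 8. Put $\sigma_n=\sigma_0+2(e_1+\dots+e_n)$ and

$$V_n(z)=T_nv_n(z/T_n)+\sigma_n|y|-3e_nP\beta_{s_{n-1}}(z),$$

with $s_0=T_1=1$. By (1), all $V_n$ are psh if $\sigma_0$ is large. Given $V_{n-1}$, we make three successive choices.

1. Take $s_{n-1}>6T_{n-1}$ so large that $V_{n-1}\ge(\tau_0+\sigma_{n-1}-e_n)|y|$ on $\{|z|=s_{n-1}\}$.
2. Take $t_{n-1}>s_{n-1}$ so large that $3P\beta_{s_{n-1}}\le|y|$ on $\{|z|=t_{n-1}\}$.
3. Take $T_n>t_{n-1}$ so large that $T_nv_n(z/T_n)\ge(\tau_0-e_n)|y|$ for $|z|\le t_{n-1}$. Require also $t_{*,n}T_n\ge20T_{n-1}$, where $t_{*,n}$ comes from Proposition 7.

These choices give

$$V_n\le(\tau_0+\sigma_{n-1}-e_n)|y|\le V_{n-1}\qquad(|z|=s_{n-1}),$$

$$V_n\ge(\tau_0+\sigma_{n-1})|y|\ge V_{n-1}\qquad(|z|=t_{n-1}).$$

Lemma 5 and (9) yield a locally bounded psh function that is at most $C|y|$ on $\mathbb C^2$ and at most $-\omega_*$ on $\mathbb R^2$.

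*A small slope does not.* Let $u$ be psh on $\mathbb C^2$, with $u\le\epsilon_0|y|$ and with $u\le-\omega_*$ on $\mathbb R^2$. Apply Proposition 7 to $u(T_j\,\cdot)/T_j$ for $j=N,N-1,\dots,n+1$. We obtain

$$u\le\Big(\epsilon_0-c_0\sum_{j=n+1}^Nw_j\Big)_+|y|\qquad(|z|\le20T_n).$$

Let first $N$ and then $n$ tend to infinity. By (9), $u\le0$ on $\mathbb C^2$, so $u$ is constant.

*The kernel.* Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$. Let $\chi_0$ be an even cutoff with values in $[0,1]$, smooth and homogeneous of degree zero away from the origin, equal to $1$ where $x''=0$ and supported where $|x''|\le|x'|$. Put

$$\omega(x)=\chi_0(x)\,\omega_*(x')+(1+|x|^2)^{1/4}.$$

This weight has the required regularity, and its kernel $k$ is real and smooth.

Apply Lemma 3(b) to the weight $\omega_*(x')$. Convolve the resulting function with a nonzero compactly supported Gevrey function whose Fourier transform is $O(e^{-|x|^{1/2}})$. This gives a nonzero compactly supported element of $\mathcal H_k$, so $\operatorname{rad}(k)<\infty$.

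If $\operatorname{rad}(k)<\epsilon_0/(d/2+1)$, the function from Lemma 3(a) would be constant on $\mathbb C^2\times\{0\}$. This is impossible, since it is finite at $0$ and $\omega$ is unbounded on $\mathbb R^2\times\{0\}$. Hence $0<\operatorname{rad}(k)<\infty$. Replacing $\omega$ by $\omega(\lambda\,\cdot)$ multiplies the radius by $\lambda$, so every positive value occurs. ■

## 5. The Alternative for Regular Weights

**Theorem 9** *Let $d\ge2$, and let $k$ be a moderate kernel whose weight has regularity $\nu>2$. Then $\operatorname{rad}(k)$ is $0$ or $\infty$.*

For such kernels, either all the properties of Proposition 2 hold, or every embedded distribution is an MMD-limit of measures whose supports escape to infinity.

The proof associates an increasing sequence of convex bodies with a compactly supported element of $\mathcal H_k$. The main step is to shrink these bodies without decreasing their increments.

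### 5.1. Shrinking an Increasing Sequence of Convex Bodies

**Proposition 10** *Let $K_0\subset\dots\subset K_N\subset RB$, where each $K_n$ is the sum of $B$ and a compact convex set. Let $L_0\subset\dots\subset L_{N-1}\subset B$ be nonempty, compact and convex. Then*

$$\sum_{n<N}\int\big(h_{K_{n+1}}-h_{K_n}\big)\,dS_{L_n}\le C\,\big(\operatorname{vol}K_N-\operatorname{vol}K_0\big)^{2^{1-d}},$$

*where $C$ depends only on $d$ and $R$.*

**Proof** *Reduction to smooth paths.* Interpolate support functions linearly to obtain increasing paths $K(t),L(t)$, $0\le t\le1$. Only one path moves at a time: $L$ rests at $L_n$ while $K$ goes from $K_n$ to $K_{n+1}$. The path $L$ starts at a point of $L_0$ and ends at $B$.

Reparametrize smoothly in $t$, and average the support functions over rotations near the identity. This preserves monotonicity, points, the ball $B$ and the summand $B$. By (B3), it suffices to treat the resulting smooth paths.

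On $[0,1]\times\mathbb S^{d-1}$, let $a=\partial_th_K\ge0$ and $b=\partial_th_L\ge0$. Let $H_K>0$ and $H_L\ge0$ be the Hessians of the support functions on $\theta^\perp$. Denote the eigenvalues of $H_K^{-1}H_L$ by $\lambda_1\ge\dots\ge\lambda_{d-1}\ge0$, and set $\lambda_d=0$. Define

$$\Pi_0=1,\qquad\Pi_j=\lambda_1\cdots\lambda_j,\qquad dm=\det H_K\,d\theta\,dt,\qquad I_j=\int a\,\Pi_j\,dm .$$

Then $I_0=\operatorname{vol}K(1)-\operatorname{vol}K(0)$, and $I_{d-1}$ is the quantity to be bounded. Since $\Pi_j\det H_K\le\det(H_K+H_L)$,

$$\int(a+b)\,\Pi_j\,dm\le\operatorname{vol}\big(K(1)+L(1)\big)\le C. \tag{10}$$

We will prove that, for $1\le j\le d-1$ and $0<\sigma\le1/2$,

$$I_j\le C\big(I_{j-1}/\sigma+\sigma\big). \tag{11}$$

Because $I_{j-1}$ is bounded, optimizing in $\sigma$ gives $I_j\le C\sqrt{I_{j-1}}$. The proposition then follows by iteration.

*Counting tangencies.* Put $q_t=h_{K(t)}-\sigma h_{L(t)}$, and let $\Gamma(t,\theta)=\nabla q_t(\theta)\in\mathbb R^d$. The absolute Jacobian of $\Gamma$ is

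$$|a-\sigma b|\;\big|\det(H_K-\sigma H_L)\big| .$$

Almost every $p\in\mathbb R^d$ is a regular value of $\Gamma$ that is not attained at $t=0$ or $t=1$. For such $p$, set $F(t,\theta)=q_t(\theta)-p\cdot\theta$. The points of $\Gamma^{-1}(p)$ are exactly those where $F=0$ and $d_\theta F=0$. At these points $\partial_tF=a-\sigma b\ne0$, and the spherical Hessian of $F$ is the nondegenerate form $H_K-\sigma H_L$. Let $N_j^\pm(p)$ count those with index $j$ and $\pm\partial_tF>0$.

Consider $Y=\{F\le0\}$ and its end slices $Y_0,Y_1$. Both $q_0$ and $q_1$ are support functions of bodies with nonempty interior, because $L(0)$ is a point and $L(1)=B$ is a summand of $K(1)$. Each end slice is therefore the intersection of the sphere with a closed convex cone containing no line. It is empty or contractible. Hence, for $j\ge1$,

$$H_j(Y,Y_0)\cong H_j(Y)\cong H_j(Y,Y_1).$$

By (B4), the pair $(Y,Y_0)$ has a cell structure, up to homotopy, with $N_j^-$ cells of dimension $j$. Reversing time gives one for $(Y,Y_1)$ with $N_j^+$ such cells. The first bounds the rank of the common homology group by $N_j^-$. The cellular chain complex of the second then gives

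$$N_j^+\le N_j^-+N_{j-1}^++N_{j+1}^+. \tag{12}$$

Where the index is $j$, we have $|\det(H_K-\sigma H_L)|\le\sigma^j\Pi_j\det H_K$. Integrating (12) over $p$, and using the area formula and (10), we get

$$\int N_j^+\,dp\le\sigma^{j-1}I_{j-1}+C\sigma^{j+1}. \tag{13}$$

*Proof of (11).* Let $G$ be the set where $\sigma\lambda_j\ge2$, $\sigma\lambda_{j+1}\le1/2$ and $a\ge2\sigma b$. On $G$ the index is $j$, and the Jacobian is at least $2^{-d}\sigma^ja\,\Pi_j\det H_K$. Thus (13) gives

$$\int_Ga\,\Pi_j\,dm\le C\big(I_{j-1}/\sigma+\sigma\big).$$

Outside $G$ one of the three conditions fails, so

$$a\,\Pi_j\le\frac2\sigma\,a\,\Pi_{j-1}+2\sigma a\,\Pi_{j+1}+2\sigma b\,\Pi_j .$$

Together with (10), this proves (11). ■

**Corollary 11 (Shrinking)** *Let $(K_n)$ be a bounded increasing sequence of nonempty compact convex sets, and let $\delta>0$. There are $n_0$ and nonempty compact convex sets $L_n\subset\delta B$, $n\ge n_0$, with*

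$$h_{L_{n+1}}-h_{L_n}\ge h_{K_{n+1}}-h_{K_n}.$$

**Proof** Adding $B$ to every $K_n$ does not change $c_n:=h_{K_{n+1}}-h_{K_n}$. For $N>n_0$, start from $L_N=B$ and work backwards. For $0\le t\le1$, put

$$L_n(t)=\big\{p:\ p\cdot\theta\le h_{L_{n+1}}(\theta)-t\,c_n(\theta)/\delta\ \text{ for all }\theta\big\},\qquad L_n=L_n(1).$$

Suppose that the volume falls to $\operatorname{vol}(B)/2$ by the time we reach $n_0$, and stop at that moment. By (B3) and the mean value theorem, there are intermediate bodies $L_n'$, increasing in $n$, such that

$$\frac{\operatorname{vol}B}2\le\frac1\delta\sum_n\int c_n\,dS_{L_n'}\le\frac C\delta\big(\operatorname{vol}K_N-\operatorname{vol}K_{n_0}\big)^{2^{1-d}}.$$

The volumes of the $K_n$ converge, so this is impossible for large $n_0$, whatever $N$ is. The construction therefore produces nonempty sets with $h_{L_{n+1}}-h_{L_n}\ge c_n/\delta$ for $n_0\le n<N$. Let $N\to\infty$, using Blaschke's selection theorem and a diagonal subsequence, and multiply the limits by $\delta$. ■

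### 5.2. Proof of Theorem 9

**Proof** We may assume $2<\nu<3$. Suppose that $\operatorname{rad}(k)<\infty$, and let $u\le\tau|y|$ be the function from Lemma 3(a). Fix $0<\delta<1$. We will show that $\operatorname{rad}(k)\le C_d\delta$, with $C_d$ depending only on $d$.

*Step 1: long blocks of small curvature.* The maximum principle on half-planes gives $P\omega\le\tau|y|-u$. Evaluate this at $i\epsilon\theta$ for a small fixed $\epsilon$, and integrate over unit vectors $\theta$. We obtain

$$\int_{|x|\ge1}\omega(x)\,|x|^{-d-1}\,dx<\infty. \tag{14}$$

With a smooth dyadic partition of unity, write $\omega=\sum_j\varphi_j$ outside a ball, where $\varphi_j\ge0$ is supported in $\{2^{j-1}\le|x|\le2^{j+1}\}$. The functions $\tilde\varphi_j=2^{-j}\varphi_j(2^j\cdot)$ are bounded in $\mathscr C^\nu$, and (14) says that $\sum_j\int\tilde\varphi_j<\infty$.

If $\|\nabla^2\tilde\varphi_j\|_\infty=\kappa$, some second derivative has constant sign and modulus at least $c\kappa$ on a ball of radius $c\kappa^{1/(\nu-2)}$. Integrating twice by parts against a bump on that ball gives $\int\tilde\varphi_j\ge c\kappa^q$, with $q=1+(d+2)/(\nu-2)$. Thus

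$$\kappa_j:=\|\nabla^2\tilde\varphi_j\|_\infty+1/j\qquad\text{satisfies}\qquad\sum\kappa_j^q<\infty,\quad\sum\kappa_j=\infty .$$

Group all sufficiently large indices into consecutive intervals $[j_n,j_{n+1})$, on each of which $\delta\le\sum\kappa_j\le2\delta$. By Hölder's inequality, their lengths $\ell_n$ satisfy $\sum\ell_n^{1-q}<\infty$. Put

$$\eta_n=2^{-\ell_n/4},\qquad r_n=2^{j_n},\qquad s_n=r_n\eta_n^{-2},\qquad t_n=r_n\eta_n^{-3}.$$

Then $\sum\eta_n<\infty$ and $r_{n+1}=r_n\eta_n^{-4}$. Define

$$\omega_n=\sum_{j_n\le j<j_{n+1}}\varphi_j,\qquad b_n(y)=\frac1\pi\int_{\mathbb R}\omega_n(ty)\,\frac{dt}{t^2}.$$

The $\omega_n$ are uniformly Lipschitz and supported in $\{r_n/2\le|x|\le r_{n+1}\}$. By Lemma 4, $C\delta|y|-P\omega_n$ is psh with $C$ absolute. The function $b_n$ is positively homogeneous, and $0\le b_n\le C\delta|y|$. Moreover,

$$|P\omega_n(z)-b_n(y)|\le C|y||z|/r_n\qquad(|z|\le r_n/4). \tag{15}$$

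To see this, put $\theta=y/|y|$ and write

$$P\omega_n(z)=\frac{|y|}\pi\int_{|t|\ge r_n/4}\frac{\omega_n(x+t\theta)}{t^2+|y|^2}\,dt .$$

The integrand differs from $\omega_n(t\theta)/t^2$ by at most $C|x|/t^2+C|y|^2/|t|^3$, which gives (15). The lower bound for $P\omega_n$ in (15) extends to all $z$, because $P\omega_n\ge0$ and $b_n\le C|y|$.

*Step 2: convex bodies from $u$.* Define

$$G_n(y)=\frac1{s_n}\sup_{x\in\mathbb R^d}\Big[u(x+is_ny)-\frac{|x|^2-s_n^2|y|^2}{r_{n+1}}\Big].$$

The subtracted term is pluriharmonic, so the three-lines theorem shows that $G_n$ is convex. We have $G_n\le\tau+1$ on $B$ and $G_n(0)\ge u(0)/s_n$. By convexity, the $G_n$ are uniformly bounded on $B$. We claim that

$$G_{n-1}+b_n\le G_{n+1}+C(\eta_{n-1}+\eta_{n+1})\qquad\text{on }B. \tag{16}$$

Let $U(z)=u(z)-\operatorname{Re}(z\cdot z)/r_{n+2}$, and fix $x\in\mathbb R^d$ and $y\in B$. The function $\zeta\mapsto(U+P\omega_n)(x+\zeta y)$ is subharmonic and bounded above in the strip $0<\operatorname{Im}\zeta<s_{n+1}$. It is at most $0$ on the lower edge and at most $s_{n+1}G_{n+1}(y)+Cr_{n+1}$ on the upper edge. With $s=s_{n-1}$, the maximum principle and the lower bound in (15) give

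$$U(x+isy)\le s\big(G_{n+1}(y)-b_n(y)+C\eta_{n+1}^2\big)+Cs(|x|+s)/r_n .$$

The bracket defining $G_{n-1}(y)$ is at most $U(x+isy)-|x|^2/(2r_n)+s^2/r_n$. Maximizing over $x$, and using $s/r_n=\eta_{n-1}^2$, proves (16).

The errors in (16) are summable. By adding suitable bounded constants to $G_{n-1}+G_n$, we obtain convex functions $\tilde G_n$ on $B$ with $0\le\tilde G_n\le C$ and $\tilde G_{n+1}\ge\tilde G_n+b_n$. The functions

$$y\longmapsto\inf\big\{\lambda\,\tilde G_n(y/\lambda):\ \lambda>0,\ \lambda\ge|y|\big\}$$

are convex, positively homogeneous and between $0$ and $C|y|$. Their increments are still at least $b_n$. They are thus the support functions of a bounded increasing sequence of convex sets. Corollary 11 now provides support functions $h_n$, $n\ge n_0$, with

$$|h_n(y)|\le\delta|y|,\qquad h_{n+1}\ge h_n+b_n. \tag{17}$$

*Step 3: a psh function with small slope.* Put

$$v_n(z)=h_{n+1}(y)+(C_1\delta+E_n)|y|-P\omega_n(z)-4\delta P\beta_{s_{n-1}}(z),\qquad E_n=C_2\sum_{n_0\le i<n}\eta_i .$$

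We choose $C_1$, depending only on $d$, so that each $v_n$ is psh. We then take $C_2$ large, and increase $n_0$ so that $E_n\le\delta$ and all the $\eta_n$ involved are small.

On $\{|z|=s_{n-1}\}$, the two extension terms of $v_{n-2}$ are $O(\eta_{n-1}^4|y|)$ by Lemma 4. From (1) and (17),

$$v_n-v_{n-2}\le\big(2\delta+\delta-4\delta+C\eta_{n-1}^4\big)|y|\le0 .$$

On $\{|z|=t_{n-1}\}$, we have $h_{n+1}-h_{n-1}\ge b_n$. From (1) and (15),

$$v_n-v_{n-2}\ge\big(E_n-E_{n-2}-C\eta_{n-1}\big)|y|\ge0 .$$

Lemma 5 therefore glues the $v_n$ with even index, and separately those with odd index. Both glued functions are nonpositive on $\mathbb R^d$. On the support of $\omega_n$, the one with the parity of $n$ equals $v_n\le-\omega_n$.

Their sum is a locally bounded psh function that is at most $C_d\delta|y|$ on $\mathbb C^d$ and at most $C-\omega$ on $\mathbb R^d$. Lemma 3(b) gives $\operatorname{rad}(k)\le C_d\delta$. Since $\delta$ was arbitrary, $\operatorname{rad}(k)=0$. ■

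## 6. Conclusion

### 6.1. Related Literature

The distribution embeddings and the duality used in Proposition 2 come from Simon-Gabriel and Schölkopf (2018). Their Theorem 12, on weak convergence of probability measures, was later corrected by Simon-Gabriel et al. (2023) and is not used here.

The condition $\operatorname{rad}(k)=0$ is the no-empty-ball property on $\mathbb R^d$. Vazquez and Bect (2010) introduced this property to prove convergence of the expected improvement algorithm, and verified it when the inverse spectral density grows at most polynomially. Karvonen (2021) studies compactly supported functions in translation-invariant RKHSs through integrability conditions on the spectral density. Lachièze-Rey (2025) exhibits a finite positive critical radius for the autocorrelation of a ball. That spectral density vanishes on infinitely many spheres, and the effect already occurs on the line. In Theorem 6 the density is positive and log-Lipschitz, which rules out the effect in dimension one.

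Vasilyev (2023) recounts Hörmander's search for analogues of the Beurling–Malliavin theorems in several variables, and proves a multiplier theorem for radial weights. Wei (2026) characterizes the existence of radial multipliers. Cohen (2025) proves a quantitative multiplier theorem for nonradial weights with three scale-invariant derivatives, under a growth condition on rays. Theorem 9 covers Cohen's regularity class and replaces his growth condition by the mere existence of one multiplier, but it does not give his quantitative bounds.

We owe to Cohen the operator $P$ and the computation behind Lemma 4. He attributes to Bourgain the use of Hörmander's $L^2$ theory in this setting. Integrating a determinant over the region where a Hessian has a fixed index, as in Proposition 10, is in the spirit of Demailly (1985) and Šverák (1992). To our knowledge, Theorems 6 and 9, the block (2), Proposition 10 and Corollary 11 are new.

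### 6.2. Future Work and Closing Remarks

In dimension at least two, the oscillations of a positive log-Lipschitz spectral density can create a sharp length scale below which the MMD does not respect supports. Regularity above order two excludes this. We have not settled the case of regularity exactly two. We also do not know which shapes can be minimal supports in $\mathcal H_k$ when the locality radius is finite and positive, or whether the exponent $2^{1-d}$ in Proposition 10 is optimal.

## Appendix A. Proofs

### A.1. Proof of Lemma 3

**Proof** (a) The entire function $F=\hat f$ satisfies $|F|\le Ce^{R|y|}$, and it is bounded and Lipschitz on $\mathbb R^d$. Hence $|F|\ge|F(x)|/2$ on a real ball of radius $c|F(x)|$ around $x$. On this ball $\omega\ge\omega(x)-C$. The integrability assumption gives $|F(x)|^{d+2}e^{2\omega(x)}\le C$. Choose a real $x_0$ with $F(x_0)\ne0$, and take $u=(d/2+1)\log|F(x_0+\cdot)|-C$.

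(b) The maximum principle on half-planes gives $u\le\tau|y|+C-P\omega$. For $|y|\le1$, since $\omega$ is nonnegative and Lipschitz,

$$P\omega(z)\ge\omega(x)-\frac1\pi\int\frac{\min(C|t|,\omega(x))}{1+t^2}\,dt\ge\omega(x)-C\log(2+|x|).$$

Take $F$ from (B2). The sub-mean inequality on unit balls gives

$$|F(z)|\le C(1+|z|)^Ce^{\tau|y|},\qquad|F(x)|\le C(1+|x|)^Ce^{-\omega(x)}.$$

By the Paley–Wiener–Schwartz theorem, $F$ is the Fourier transform of a distribution supported in $\tau B$. Convolve it with a nonzero test function supported in $(R-\tau)B$. The result is nonzero, because its Fourier transform is a product of nonzero entire functions. ■

### A.2. Proof of Lemma 4

**Proof** We may assume $\kappa>0$. Since $x+ty=\operatorname{Re}((1-it)z)$, the Levi form of $P\varphi$ at a point with $y\ne0$ is given by the matrix

$$\frac1{4\pi}\int\nabla^2\varphi(x+ty)\,dt .$$

This real symmetric matrix annihilates $y$ and has norm at most $\kappa/|y|$. The Levi form of $|y|$ is the projection onto $y^\perp$ divided by $4|y|$. Hence $C\kappa|y|-P\varphi$ is psh outside $\mathbb R^d$.

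If a complex line meets $\mathbb R^d$ in one point, that point is removable by continuity. If it meets $\mathbb R^d$ in more than one point, it has the form $x+\zeta\theta$ with $\theta$ a real unit vector. Second differences of $\varphi$ with step $t$ are bounded by $C\kappa\min(t^2/R,R)$, so $|P\varphi(x+iy)-\varphi(x)|\le C\kappa|y|$. After increasing the constant, the restriction of our function to the line is at least

$$\kappa|\operatorname{Im}\zeta|-\varphi(x+\theta\operatorname{Re}\zeta),$$

with equality for real $\zeta$. This gives the sub-mean inequality on small circles centered on the real axis.

Finally, let $|z|\ge2R$ and $\theta=y/|y|$. If $|x+t\theta|\le R$, then $t^2+|y|^2\ge|z|^2/4$. Such $t$ fill an interval of length at most $2R$, and $|\varphi|\le C\kappa R$. This proves the decay bound. ■

## Appendix B. Background Material

**(B1) Gluing** (Klimek, 1991, Section 2.9). Let $u$ be psh on an open set $U$, and let $v$ be psh on an open $\mathcal O\subset U$. Suppose that $\limsup v\le u$ at each point of $U\cap\partial\mathcal O$. Then the function equal to $\max(u,v)$ on $\mathcal O$ and to $u$ elsewhere is psh on $U$.

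**(B2) Entire functions** (Hörmander, 1990, Theorem 4.4.4). If $u$ is psh on $\mathbb C^d$ and $e^{-2u}$ is integrable near $0$, there is an entire $F$ with $F(0)=1$ and $\int_{\mathbb C^d}|F|^2e^{-2u}(1+|z|^2)^{-3d}<\infty$.

**(B3) Convex bodies** (Schneider, 2014, Sections 4.2 and 7.5). The measure $S_K$ depends weakly continuously on $K$. If $h_K$ is smooth, its density is the determinant of the Hessian of $h_K$ on $\theta^\perp$. For continuous functions $h,c$ on the sphere, let $K(t)=\{p:p\cdot\theta\le h(\theta)+tc(\theta)\text{ for all }\theta\}$. Wherever $K(t)$ has nonempty interior, Aleksandrov's variational formula gives $\frac d{dt}\operatorname{vol}K(t)=\int c\,dS_{K(t)}$.

**(B4) Morse theory with boundary** (Braess, 1974; Goresky and MacPherson, 1988). Let $F$ be smooth on $[0,1]\times\mathbb S^{d-1}$. Suppose that at each point where $F=0$ and $d_\theta F=0$, we have $0<t<1$, $\partial_tF\ne0$, and a nondegenerate Hessian in $\theta$. Then $Y=\{F\le0\}$ is obtained, up to homotopy, from its slice at $t=0$ by attaching one $j$-cell for each such point with index $j$ and $\partial_tF<0$. This is the Morse theory of the function $t$ on $Y$: it has no interior critical point, and a critical point on $\{F=0\}$ contributes exactly when the gradient of $t$ points into $Y$.

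## References

A. Beurling and P. Malliavin. On Fourier transforms of measures with compact support. *Acta Mathematica*, 107:291–309, 1962.

D. Braess. Morse-Theorie für berandete Mannigfaltigkeiten. *Mathematische Annalen*, 208:133–148, 1974.

A. Cohen. Fractal uncertainty in higher dimensions. *Annals of Mathematics*, 202, 2025. arXiv:2305.05022.

J.-P. Demailly. Champs magnétiques et inégalités de Morse pour la $d''$-cohomologie. *Annales de l'Institut Fourier*, 35(4):189–229, 1985.

M. Goresky and R. MacPherson. *Stratified Morse Theory*. Springer, 1988.

L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition, 1990.

T. Karvonen. Bumps and polynomials in RKHSs of translation-invariant kernels. arXiv:2102.10628, 2021.

M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

R. Lachièze-Rey. Maximal rigidity of random measure and uniqueness pairs: stealthy processes, quasicrystals and periodicity. arXiv:2512.10686, 2025.

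R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

C.-J. Simon-Gabriel and B. Schölkopf. Kernel distribution embeddings: Universal kernels, characteristic kernels and kernel metrics on distributions. *Journal of Machine Learning Research*, 19:1–29, 2018.

C.-J. Simon-Gabriel, A. Barp, B. Schölkopf, and L. Mackey. Metrizing weak convergence with maximum mean discrepancies. *Journal of Machine Learning Research*, 24:1–20, 2023.

V. Šverák. New examples of quasiconvex functions. *Archive for Rational Mechanics and Analysis*, 119:293–300, 1992.

I. Vasilyev. The Beurling and Malliavin theorem in several dimensions. arXiv:2306.12397, 2023.

E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*, 140:3088–3095, 2010.

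L. Wei. Radial Beurling–Malliavin multipliers: a characterization and sharp logarithmic criteria. arXiv:2611.35593, 2026.
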